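# Finding a Globally Exponentially Stable Equilibrium: NP-Hardness under Randomized Reductions and Sharp Complexity Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidyasagar proved that stochastic approximation converges almost surely when the mean field is globally Lipschitz, globally exponentially stable, and has decaying second derivatives. We determine how hard it is to find the equilibrium under these hypotheses. Let $\kappa$ be the ratio of the Lipschitz constant to the decay rate, and fix an overshoot constant $\mu>1$. The dimension and the bounds on higher derivatives may grow polynomially in $\kappa$.

We show that halving the initial distance to the equilibrium is NP-hard under randomized reductions, with $\kappa$ at most linear in the input size. This holds even for gradient descent–ascent with a single ascent variable. For pure gradient descent, the same hypotheses give polynomial complexity.

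We also determine the worst-case number of measurements for $C^r$ fields as $\kappa\to\infty$. With exact measurements it is $\mu^{(1/(2r)+o(1))\kappa}$ for deterministic algorithms and $\mu^{(1/(2r+1)+o(1))\kappa}$ for randomized ones. With unbiased noise of quadratically growing variance it is $\mu^{(1+o(1))\kappa}$, and the Robbins–Monro recursion attains this exponent.

## 1. Introduction

### 1.1 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R^d$ have a zero $\theta^*$, to be located from measurements of $f$. The stochastic approximation (SA) algorithm of Robbins and Monro [1] is
$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t)+\xi_{t+1}\big),\tag{1}$$
with step sizes $\alpha_t$ and measurement errors $\xi_{t+1}$. Its analysis usually rests on the stability of the ODE
$$\dot\theta=f(\theta).\tag{2}$$

Gladyshev [2] proved boundedness and convergence of (1) for passive fields. Borkar and Meyn [3] used instead the stability of a scaling limit of $f$. Vidyasagar [4] needed no scaling limit. He assumed that $f$ is globally Lipschitz, that $\theta^*$ is globally exponentially stable (GES), and that the second derivatives of $f$ are $O(1/|\theta-\theta^*|)$. Building on [5], he constructed a Lyapunov function with bounded Hessian and then applied a supermartingale argument.

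Under these hypotheses every trajectory of (2) approaches $\theta^*$ quickly.

**Question:** Does SA, or any other algorithm, then find $\theta^*$ efficiently?

### 1.2 Contributions and Earlier Work

When the dimension and the derivative bounds may grow polynomially, the answer is no. Theorem 1 embeds satisfiability into GES fields. Corollary 1 shows that the Lyapunov functions promised by converse theory are as hard to evaluate. Theorem 2 is unconditional and gives the exact exponents for the number of measurements. Theorem 3 shows that gradient fields satisfying the hypotheses of [4] are tractable, although the hard fields differ from gradient fields only in the sign of one coordinate.

Finite-time bounds for SA typically assume more, such as contractivity or dissipativity; see the survey [6]. Zhao, Zhao and Gan [7] show that polynomial Lyapunov functions may need degree exponential in $\kappa$. That result limits one kind of certificate, not all algorithms.

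Hardness is known for Brouwer fixed points [8] and for min–max stationary points [9, 10], but without a promise that the flow converges. Kawamura [11] proved that Lipschitz initial value problems can be PSPACE-hard, and [14, 15] determine their randomized query complexity. Those lower bounds concern following a prescribed trajectory to high accuracy. Here an algorithm need not follow any trajectory, all trajectories have the same limit, and constant accuracy suffices.

Several ingredients are borrowed. Encoding witnesses as small bumps is standard in real complexity theory [12]. Random-sign bumps go back to Bakhvalov [13], and hiding a direction in high dimension to [16]. The randomized integrator follows [14, 15], and the end of the proof of Theorem 3 is Polyak's argument [19]. The new ingredient is the construction in Section 3. It makes *every* trajectory detect and amplify an exponentially small signal, without creating any other equilibrium or slowly converging trajectory.

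Section 2 states the results, Sections 3 and 4 prove them, and Section 5 lists open problems.

## 2. Statements of Main Results

### 2.1 List of Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of a multilinear map. Dividing $f$ by its Lipschitz constant $L$ turns a decay rate $\gamma$ into $1/\kappa$, where $\kappa=L/\gamma$.

For an integer $r\ge1$ and $\kappa,\mu,K\ge1$, let $\mathcal F_r(\kappa,\mu,K)$ consist of the fields, in any dimension, that satisfy the following.

**(F1)** $f$ is $C^r$ and 1-Lipschitz, $f(\theta^*)=0$, and $|\theta^*|\le1$.

**(F2)** Every solution of (2) satisfies $|\theta(t)-\theta^*|\le\mu e^{-t/\kappa}|\theta(0)-\theta^*|$ for $t\ge0$.

**(F3)** $\|D^jf(\theta)\|\,|\theta-\theta^*|^{j-1}\le K$ for all $\theta$ and $2\le j\le r$.

For $r=2$ these are the hypotheses of [4], with the constants named. Noisy measurements obey the standard assumption:

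**(N)** Given the past, the error in a measurement at $\theta$ has mean zero and second moment at most $\sigma^2(1+|\theta|^2)$.

An algorithm *locates* $\theta^*$ if, with probability at least $2/3$, it outputs a point within $1/2$ of $\theta^*$. It may choose its measurement points adaptively anywhere in $\mathbb R^d$.

We call $f$ a *descent–ascent field* if $\theta=(x,z)$ with $x$ **scalar**, and $f=(\partial_xJ,-\nabla_zJ)$ for some function $J$.

### 2.2 Preliminaries

We use two published theorems.

**Theorem A** (Valiant–Vazirani [17]). Suppose a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one. Then NP = RP.

**Theorem B** (Guruswami–Sudan [18]). Let $P$ be prime, $S\subseteq\mathbb F_P^2$, and $t>\sqrt{k|S|}$. All polynomials of degree at most $k$ whose graphs contain at least $t$ points of $S$ can be listed in time polynomial in $P$ and $k$.

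### 2.3 Theorem Statements

**Theorem 1.** Fix $r\ge1$ and $\mu>1$. There is a constant $C$ with the following property. To each Boolean formula $\varphi$ in $k\ge2$ variables with exactly one satisfying assignment, there corresponds a descent–ascent field $f_\varphi\in\mathcal F_r(Ck,\mu,k^C)$, in dimension at most $k^C$, such that:

1. Given $\varphi$ and a rational $\theta$, one can compute $f_\varphi(\theta)$ to within $2^{-i}$ in time polynomial in $i$ and the input length.
2. Given $\varphi$ and a rational point within $1/2$ of $\theta^*$, one can compute the satisfying assignment in polynomial time.

Hence, unless NP = RP, no randomized polynomial-time algorithm locates the equilibria of these fields, even when given the program that evaluates them.

**Corollary 1.** Let $B\ge1$ be an integer. Let $V$ be any $C^2$ function such that, with $D=|\theta-\theta^*|$,
$$2^{-B}D^2\le V\le2^BD^2,\qquad\langle\nabla V,f_\varphi\rangle\le-2^{-B}D^2,\qquad\|\nabla^2V\|\le2^B.$$
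Then $O(k+\log B)$ evaluations of $V$, each to $O(k+B)$ bits, yield the satisfying assignment of $\varphi$.

**Theorem 2.** Fix $r\ge1$, $\mu>1$, $\sigma>0$, and a sufficiently large constant $C_0$. As $\kappa\to\infty$, the least number of measurements that suffices to locate $\theta^*$ for every $f\in\mathcal F_r(\kappa,\mu,\kappa^{C_0})$ is:

1. $\mu^{(1/(2r)+o(1))\kappa}$ for deterministic algorithms with exact measurements;
2. $\mu^{(1/(2r+1)+o(1))\kappa}$ for randomized algorithms with exact measurements;
3. $\mu^{(1+o(1))\kappa}$ for randomized algorithms that must succeed under every noise satisfying (N).

The upper bounds hold in every dimension, and the third is attained by (1) with a constant step size. The lower bounds already hold for descent–ascent fields in dimension at most $\kappa^{C_0}$.

**Theorem 3.** Suppose $f=-\nabla J$ belongs to $\mathcal F_2(\kappa,\mu,K)$. Put $c=1/(8K\kappa^2\ln^2(4\mu))$. Then $|f(\theta)|\ge c|\theta-\theta^*|$ for all $\theta$. Under (N), the recursion (1) with $\theta_0=0$ and constant step $\alpha\le c^2/(1+2\sigma^2)$ satisfies
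$$E|\theta_t-\theta^*|^2\le c^{-2}e^{-\alpha c^2t}+3\alpha\sigma^2c^{-4}.$$

### 2.4 Discussion of the Theorems

For $r\ge2$, the theorem of [4] applies to every hard instance. Thus SA with Robbins–Monro step sizes converges almost surely on all of them. By Theorem 2, no modification of SA, such as averaging, momentum or a matrix gain, improves its worst-case exponent under (N).

Theorem 1 is essentially the strongest possible hardness statement. By time $\kappa\ln(4\mu)$, the trajectory from $\theta$ has moved at least $\frac34|\theta-\theta^*|$. Gronwall's inequality then gives
$$|\theta-\theta^*|\le\tfrac43(4\mu)^\kappa|f(\theta)|.$$
For efficiently computable $f$ and polynomial $\kappa$, a point with exponentially small residual is therefore a short certificate, and the problem reduces to NP search.

## 3. A Family of Exponentially Stable Fields

The state consists of a clock $x$, registers $w_1,\dots,w_m$, and a latch $y$. The equilibrium lies in a secret direction $v$ of the latch space.

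As the clock runs, each register contracts almost to zero, receives an exponentially small push in the direction $v$, and expands again. A register that arrives near $v$ trips the latch. The latch then switches off the clock and draws the state to the equilibrium. The registers have staggered phases, so one of them is always about to start its cycle.

### 3.1 The Construction

Fix $r$ and $\mu>1$, and let $\kappa$ be large. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $r$ and $\mu$. In particular, they do not depend on the integers $n$ and $M$ below. Set
$$\varepsilon=1/\lceil\kappa^{1/3}\rceil,\quad\nu=\varepsilon^6,\quad a=\nu^4,\quad p=\nu^{10},\quad\omega=\nu^{11},$$
$$\lambda=1-\sqrt\varepsilon,\quad\ell=\lfloor\tfrac12\lambda\kappa\ln\mu\rfloor,\quad m=2\ell+4,\quad\delta=e^{-\lambda^2\ell}.$$
Then $m=O(\varepsilon^{-3})$ and
$$\delta=\mu^{-(1/2-o(1))\kappa}.\tag{3}$$

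Choose piecewise polynomial $C^{r+1}$ functions as follows.

- $\chi:\mathbb R\to[0,1]$ equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$.
- $\psi\ge0$ is supported in $[1/4,3/4]$ and has integral 1.
- $q(t)=t^2/2$ on $[0,2]$, $0\le q''\le1$, and $q''=0$ on $[3,\infty)$.
- $\beta$ is $m$-periodic. It equals $-\lambda$ on $[0,\ell]$, $0$ on $I=[\ell+1,\ell+2]$, and $\lambda$ on $[\ell+3,2\ell+3]$. It is monotone on each remaining unit interval, with derivatives $O(1)$.
- $h$ is the convolution of $\min\{2(U-2\omega)_+,\varepsilon\}$ with a fixed probability density rescaled to $[-\omega,\omega]$.

Put $Q(W)=q(|W|)$ for $W\in\mathbb R^n$. Then the eigenvalues of $\nabla^2Q$ lie in $[0,1]$, and $|\nabla Q|\le3$ and $|\nabla^2Q(W)W|\le3$.

The function $h$ vanishes for $U\le\omega$ and equals $\varepsilon$ for $U\ge\varepsilon/2+3\omega$. Moreover,
$$0\le h'\le2,\qquad|h(U)-\min\{2U_+,\varepsilon\}|\le6\omega.\tag{4}$$
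Put $\Phi(U)=\frac12\int_0^Uh$ and $\Lambda=2\Phi-U\Phi'$. By (4),
$$\Lambda(U)=\tfrac\varepsilon2(U-\tfrac\varepsilon2)_++O(\omega)\qquad(|U|\le1).\tag{5}$$

**The signal.** A unit vector $v\in\mathbb R^n$ and vectors $\zeta_0,\dots,\zeta_{M-1}\in\mathbb R^n$ are called *admissible* if
$$\delta M^r\max_i|\zeta_i|\le\varepsilon^2,\qquad\Big|\frac1M\sum_{i<M}\zeta_i-v\Big|\le\frac1{16},\qquad\max_{l\le M}\Big|\frac1M\sum_{i<l}\zeta_i\Big|\le2.\tag{6}$$
These conditions imply $\delta M\le2\varepsilon^2$. Define functions of period $m$ in $\tau$ by setting, for $0\le\tau\le m$,
$$g(\tau)=\delta\sum_{i<M}\zeta_i\,\psi\big(M(\tau-\ell-1)-i\big),\qquad G(\tau,W)=\langle g(\tau),W\rangle\,\chi(M^2|W|^2).$$
Thus $I$ is divided into $M$ cells, and cell $i$ carries $\zeta_i$. A derivative of $G$ of order $j\le r+1$ is $O(\delta M^{j-1}\max|\zeta_i|)=O(\varepsilon^2)$.

**The field.** Write $\theta=(x,z)$, where $z=(w_1,\dots,w_m,y)\in(\mathbb R^n)^{m+1}$. Put
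$$s=\operatorname{arsinh}x,\quad b=\sqrt{1+x^2},\quad\tau=s/\nu,$$
$$Z=z/b=(aW_1,\dots,aW_m,Y),\quad U=\langle Y,v\rangle,\quad\bar v=(0,\dots,0,v).$$
The function $A(s)=(s+\sinh s\cosh s)/(2\cosh^2s)$ is bounded, has bounded derivatives, and satisfies $A'+2A\tanh s=1$. Define
$$\Theta=\sum_{j=1}^m\chi(16|W_j-v|^2),$$
$$\Gamma=\nu A(s)-a^2\sum_{j=1}^m\Big[\big(\tfrac12+\beta(\tau-j)\big)Q(W_j)+G(\tau-j,W_j)\Big]-pU\Theta,$$
$$\Psi(s,Z)=\chi(|Z|^2)\big[-\Phi(U)+\chi(8U/\varepsilon)\,\Gamma\big],$$
and finally
$$J=\tfrac14|z|^2+b^2\Psi(s,Z),\qquad f=(\partial_xJ,-\nabla_zJ),\qquad\theta^*=(0,\varepsilon\bar v).\tag{7}$$

Below, $\nabla\Psi$ and $\nabla\Gamma$ are gradients in $Z$. The ODE (2) becomes
$$\dot s=\dot x/b=\partial_s\Psi+\tanh s\,\big(2\Psi-\langle Z,\nabla\Psi\rangle\big),\tag{8}$$
$$\dot z=-\tfrac12z-b\nabla\Psi,\qquad\dot Z=-\tfrac12Z-\nabla\Psi-\dot s\tanh s\,Z.\tag{9}$$

**Proposition 1.** For all large $\kappa$, all $n$ and $M$, and all admissible data, the field (7) belongs to $\mathcal F_r(\kappa,\mu,\kappa^C)$ and has equilibrium $\theta^*$.

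The next three subsections prove this.

### 3.2 Bounds on the Derivatives

For $|Z|\ge2$ we have $\Psi=0$, so assume $|Z|\le2$. Then $a^2Q(W_j)\le6a$. Also, $ma/\nu^2$ and $mp/a^2$ are $O(\nu)$.

It follows that $\Gamma$ and its first and second derivatives in $(s,Z)$ are $O(\nu)$, with the exception of $\nabla^2\Gamma$. Up to $O(\varepsilon^2)$, that matrix is block diagonal, with register blocks $-(\frac12+\beta(\tau-j))\nabla^2Q(W_j)$ and a zero latch block.

Since $\Phi$ and $\Phi'$ are $O(\varepsilon)$, we obtain
$$\Psi,\ \partial_s\Psi,\ \partial_s^2\Psi,\ \nabla\Psi,\ \partial_s\nabla\Psi=O(\varepsilon),\qquad\nabla^2\Psi=-H+O(\varepsilon).\tag{10}$$
Here $H$ is block diagonal, with blocks
$$\chi_1\big(\tfrac12+\beta(\tau-j)\big)\nabla^2Q(W_j)\quad\text{and}\quad\chi_2\Phi''(U)vv^{\mathsf T},$$
where $\chi_1,\chi_2\in[0,1]$ are values of the cutoffs. Because $|\nabla^2Q(W)W|\le3$ and $U\Phi''(U)=O(\varepsilon)$, we have $HZ=O(\varepsilon)$.

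Now
$$\nabla_z^2J=\tfrac12\mathrm{Id}+\nabla^2\Psi,\qquad\partial_x\nabla_zJ=\partial_s\nabla\Psi+\tanh s\,(\nabla\Psi-\nabla^2\Psi\,Z).$$
Also, $\partial_x^2J$ is a combination, with bounded coefficients, of the $O(\varepsilon)$ quantities in (10) and $\langle Z,\nabla^2\Psi Z\rangle$. Hence
$$\nabla^2J=\operatorname{diag}(0,\tfrac12\mathrm{Id}-H)+O(\varepsilon).$$
The eigenvalues of the $j$th register block lie between $\frac12$ and $-\beta(\tau-j)$. Those of the latch block lie in $[-\frac12,\frac12]$. Therefore $\|Df\|=\|\nabla^2J\|\le\lambda+O(\varepsilon)\le1$.

All derivatives of $\Psi$ of order at most $r+1$ are bounded by $\kappa^C$. On $|Z|\le2$, the $j$th derivatives of $(s,Z)$ with respect to $\theta$ are $O(b^{-j})$, and $|\theta-\theta^*|=O(b)$. Thus $\|D^jf\|\le\kappa^Cb^{1-j}$ there for $2\le j\le r$. Outside this region $f$ is linear. This proves (F3).

### 3.3 Every Trajectory Trips the Latch

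By (8)–(10), $\dot s=O(\varepsilon)$ and $\dot Z=-Z/2+O(\varepsilon)$ everywhere. So every trajectory enters the region $|Z|\le1$ and stays there. In this region,
$$\dot x=-\Lambda(U)x+O(\varepsilon^5)b,\qquad\dot z=-\tfrac12\big(z-h(U)b\bar v\big)+O(\varepsilon^5)b,\tag{11}$$
and the error terms vanish for $U\ge\varepsilon/2$. In particular, $f(\theta^*)=0$. Also,
$$\dot U=\tfrac12\big(h(U)-U\big)+O(\varepsilon)U+\begin{cases}p\Theta,&U\le\varepsilon/8,\\O(\varepsilon^5),&U>\varepsilon/8.\end{cases}\tag{12}$$

**Lemma 1.** A trajectory with $|Z(0)|\le1$ reaches the set $U\ge3\varepsilon/4$ within time $m+O(\ln\kappa)$, and never leaves it.

*Proof.* For $12\omega\le U\le3\varepsilon/4$, (4) gives $h(U)-U\ge U/4$, so (12) gives $\dot U\ge U/10$. It therefore suffices to show that $U\ge12\omega$ at some time before $m+O(\ln\kappa)$. Suppose instead that $U<12\omega$ throughout the times considered below.

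*Step 1: the transient.* By (9),
$$\dot W_j=-\tfrac12W_j+\big(\tfrac12+\beta(\tau-j)\big)\nabla Q(W_j)+\nabla_WG(\tau-j,W_j)-\dot s\tanh s\,W_j+E_j.\tag{13}$$
The term $E_j$ comes from $pU\Theta$. It is $O(p/a^2)=O(\nu^2)$, and it vanishes for $|W_j|\le1/2$.

Hence $\frac d{dt}|W_j|\le-|W_j|/3+C$, while $|W_j(0)|\le1/a$. By (12), $U(t)\ge-e^{-t/3}$. After time $O(\ln\kappa)$ we therefore have
$$|W_j|\le C\ \text{ for all }j,\qquad-\omega\le U<12\omega.\tag{14}$$

*Step 2: the clock.* In (8), the term $\nu A$ contributes exactly $\nu$ to $\dot s$. Under (14), the quantity $\dot\tau-1$ consists of $-\nu^{-1}\Lambda(U)\tanh s$ and $O(m)$ further terms.

Each further term is a function of $(\tau,W_j,U)$ that is bounded together with its first derivatives, multiplied by a coefficient at most $a^2/\nu^2$. Moreover, $\Lambda$ and $\Lambda'$ are $O(\omega)$ for $U<12\omega$, and $\dot W_j$ and $\dot U$ are $O(1)$. Consequently
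$$\dot\tau=1+O(\nu),\qquad\ddot\tau=O(\nu).\tag{15}$$

Within two time units, $\tau$ is an integer, so $\tau-j\equiv0\pmod m$ for some $j$. We follow $W=W_j$ through one period, using its phase $u\in[0,m]$ as the independent variable. This takes time at most $m+1$.

*Step 3: contraction.* On $[0,\ell]$ we have $G=0$ and $\frac12+\beta<0$. By (13), $|W|\le1/4$ after a bounded time. From then until $u=\ell+1$,
$$dW/du=(\beta(u)+O(\nu))\,W,\tag{16}$$
with a scalar coefficient. Since $m\nu=o(1)$, we obtain $|W(\ell+1)|\le Ce^{-\lambda\ell}=o(\delta)$.

*Step 4: receiving the signal.* On $I$, as long as $|W|\le\min\{1/M,1/2\}$,
$$dW/du=-\nu\tanh s\,W+g(u)/\dot\tau.$$
Variation of constants expresses $W(u)$ as $o(\delta)$ plus an integral of $g$ against a scalar weight. By (15), the weight is $1+O(\nu)$ and has total variation $O(\nu)$.

By (6) and $\psi\ge0$, all partial integrals $\int_{\ell+1}^ug$ have norm at most $2\delta$. Integration by parts gives
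$$W(u)=\int_{\ell+1}^ug+o(\delta).$$
In particular $|W|\le3\delta<\min\{1/M,1/2\}$, so the formula holds throughout $I$. By (6),
$$W(\ell+2)=\delta v',\qquad|v'-v|\le1/8.$$

*Step 5: amplification.* Equation (16) holds again while $|W|\le1/2$. Since $\delta e^{\lambda\ell}\to\infty$, there is a phase $u_1\ge\ell+3$ with $W(u_1)=v'/4$ and $2\ell+3-u_1\to\infty$.

After $u_1$, and while $|W|\le2$, equation (13) reads $dW/du=\lambda W+O(\nu)$. Hence
$$W(u)=\tfrac14e^{\lambda(u-u_1)}v'+o(1)$$
until the scalar factor reaches 1. While that factor lies in $[0.9,1]$, we have
$$|W-v|\le0.1+0.125+o(1)<1/4,$$
so $\Theta\ge1$. This lasts for at least $1/10$ of a time unit.

By (12), $U$ increases during that time by at least $(p-O(\omega))/10>13\omega$. This contradicts (14). ∎

### 3.4 Global Exponential Stability

Put $\hat z=z-\varepsilon b\bar v$ and $\rho=(x^2+|\hat z|^2)^{1/2}$. With $D=|\theta-\theta^*|$,
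$$|\rho-D|\le\varepsilon(b-1)\le\varepsilon D.\tag{17}$$
A trajectory passes in order through three phases, of which the first two may be empty.

*Phase 1: $|Z|>1$.* Here $\dot x=O(\varepsilon)b$ and $\dot{\hat z}=-\hat z/2+O(\varepsilon)b$. Also $|\hat z|\ge(1-\varepsilon)b\ge(1-\varepsilon)|x|$. Hence $\dot\rho\le-\rho/5\le-\rho/\kappa$.

*Phase 2: $|Z|\le1$ and $U<3\varepsilon/4$.* By (5) and (11), the derivatives of $|x|$ and of $b$ are at most $O(\varepsilon^5)b$. Since $\langle\hat z,\bar v\rangle=-(\varepsilon-U)b$,
$$\langle\hat z,\dot{\hat z}\rangle=-\tfrac12|\hat z|^2+\tfrac12(\varepsilon-h)(\varepsilon-U)b^2+\varepsilon\dot b\,(\varepsilon-U)b+O(\varepsilon^5)b|\hat z|.$$
We have $\varepsilon-h\le\varepsilon-U+6\omega$ and $\varepsilon b/4\le(\varepsilon-U)b\le|\hat z|$. So the right side is at most $O(\varepsilon^5)b|\hat z|$, and $\dot\rho\le C\varepsilon^4\rho$.

By Lemma 1, this phase lasts for a time $\Delta\le\lambda\kappa\ln\mu+O(\ln\kappa)$. During it, $\rho$ grows by a factor of at most $e^{O(\varepsilon)}$.

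*Phase 3: $|Z|\le1$ and $U\ge3\varepsilon/4$.* Now $\varepsilon^2/10\le\Lambda\le\varepsilon$ by (5), and (11) gives exactly
$$\dot x=-\Lambda x,\qquad\dot{\hat z}=-\tfrac12\hat z+\varepsilon\Lambda(x^2/b)\bar v.$$
Therefore
$$\rho\dot\rho\le-\Lambda x^2-\tfrac12|\hat z|^2+\varepsilon\Lambda|x||\hat z|\le-\tfrac12\Lambda\rho^2\le-\rho^2/\kappa.$$

Combining the three phases with (17), we get for every $t\ge0$
$$D(t)\le D(0)\,e^{O(\varepsilon)+\Delta/\kappa-t/\kappa}\le D(0)\,e^{O(\varepsilon)}\mu^{1-\sqrt\varepsilon}e^{-t/\kappa}\le\mu D(0)e^{-t/\kappa}.$$
This proves (F2) and Proposition 1. ∎

### 3.5 Where the Secret Is Visible

Say that $\theta$ *exposes* $v$ if one of the vectors $Y,W_1,\dots,W_m$ has norm at most 2 and inner product at least $\omega$ with $v$.

Let $f^0_\zeta$ be the field obtained from (7) by deleting $\Phi(U)$ and $pU\Theta$, and replacing $\chi(8U/\varepsilon)$ by 1. Its formula does not involve $v$. The following facts are immediate from the definitions.

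**(E1)** If $\theta$ does not expose $v$, then $f=f^0_\zeta$ near $\theta$.

**(E2)** Near any given point, $f^0_\zeta$ depends on at most one $\zeta_i$. Its index is determined by the fractional part of $\tau$.

**(E3)** Every point within $\varepsilon/2$ of $\theta^*$ exposes $v$.

From now on we replace each of these fields $f$ by $f(\varepsilon\theta)/\varepsilon$, and rescale the notion of exposure accordingly. This preserves the class and the descent–ascent structure. It gives $|\theta^*|=1$, and (E3) then applies to all points within $1/2$ of $\theta^*$.

## 4. Proofs of the Theorems

### 4.1 Proof of Theorem 1

Decreasing $\mu$ if necessary, assume that it is rational. Put $M=2^k$ and identify assignments with the integers $0\le i<M$. Take $\kappa=C_1k$, where the integer $C_1$ is large enough that Proposition 1 applies and $\delta M^{r+1}\le\varepsilon^2$. This is possible by (3).

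Let $P$ be the least prime exceeding $10^6k\omega^{-6}$. It is polynomial in $k$. Put $n=P^2$ and index the coordinates of $\mathbb R^n$ by $\mathbb F_P^2$.

To assignment $i$, associate the polynomial over $\mathbb F_P$ whose coefficients are the $k$ binary digits of $i$. Let $v_i$ be $P^{-1/2}$ times the indicator vector of its graph. Define
$$\zeta_i=\begin{cases}Mv_i,&i\text{ satisfies }\varphi,\\0,&\text{otherwise.}\end{cases}$$
If $i^*$ is the only satisfying assignment, then these vectors together with $v=v_{i^*}$ are admissible. Let $f_\varphi$ be the resulting field. By Proposition 1 it lies in the stated class.

*Listing the exposed codewords.* Let $X\in\mathbb R^n$ satisfy $|X|\le3$. From an approximation to $X$, compute a set $S$ of indices that contains all entries of size at least $\omega/(2\sqrt P)$ with positive sign, and only entries that are at least $\omega/(4\sqrt P)$. Then $|S|\le144P/\omega^2$.

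Suppose $\langle X,v_i\rangle\ge\omega$, and let the corresponding graph meet $S$ in $t$ points. Indices outside $S$ contribute at most $\omega/2$ to the inner product. By Cauchy–Schwarz, $\omega/2\le3\sqrt{t/P}$, so
$$t\ge P\omega^2/36>\sqrt{k|S|}.$$
Theorem B lists all such $i$ in polynomial time.

Apply this to each of $Y,W_1,\dots,W_m$, after an approximate norm test that retains all vectors of norm at most 2 and none of norm above 3. We obtain in polynomial time a list containing every $i$ for which $\theta$ exposes $v_i$.

*Evaluation.* Test $\varphi$ on each member of the list. If $i^*$ occurs, then $v$ is known and we use (7). Otherwise (E1) applies and we evaluate $f^0_\zeta$. By (E2), this requires only testing $\varphi$ on the current cell.

The formulas use polynomially many elementary and piecewise polynomial functions. Their local Lipschitz constants are at most exponential in a polynomial of the input length, so polynomially many bits of working precision suffice. This proves part 1.

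*Decoding.* By (E3), the list computed at any point within $1/2$ of $\theta^*$ contains $i^*$. This proves part 2. The last assertion follows from Theorem A. ∎

### 4.2 Proof of Corollary 1

Divide the axis $z=0$ into the segments $l/M\le\tau\le(l+1)/M$. Suppose $l\not\equiv i^*\pmod M$. On that segment, (8) and (9) give $\dot\tau=1$ and $\dot z=0$. The segment is thus a trajectory on which $D\ge1$, so $V$ decreases across it by at least $2^{-B}/M$.

On the other hand, $V\le2^B$ at $\tau=0$, while $V\ge2^{B+2}$ at $\tau=(B+2)/\nu$.

Evaluate $V$ at segment endpoints to accuracy $2^{-B}/(3M)$. By the Hessian bound, rational approximations to these points with $O(k+B)$ bits suffice. Bisect, always keeping an interval whose right endpoint has a larger computed value than its left endpoint.

After $O(k+\log B)$ steps, one segment remains. Its computed value increases, so its index is congruent to $i^*$ modulo $M$. ∎

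### 4.3 Proof of Theorem 2: Lower Bounds

Take $n=\omega^{-3}$, so that $d=1+(m+1)n\le\kappa^C$. Let $v$ be uniform on the unit sphere. The spherical cap bound [20] states that $\Pr(\langle v,u\rangle\ge t)\le e^{-nt^2/2}$ for a unit vector $u$ and $t\ge0$. So a fixed point exposes $v$ with probability at most $(m+1)e^{-n\omega^2/8}$.

Consider an algorithm making $N\le\mu^\kappa$ measurements. Let $\mathcal E$ be the event that a measurement point or the output exposes $v$. If the answers are independent of $v$, a union bound gives
$$\Pr(\mathcal E)\le1/100.\tag{18}$$

By (E3), success on $f$ implies $\mathcal E$. By (E1), runs on $f$ and on $f^0_\zeta$ with the same randomness agree up to the first exposing point. Hence $\mathcal E$ has the same probability in both runs.

*Deterministic algorithms.* Let $M=2N$, and suppose $2\delta M^r\le\varepsilon^2$. Run the algorithm on $f^0_0$, the field with all $\zeta_i=0$. By (18), there is a $v$ that this run never exposes.

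By (E2), at least $N$ cells are untouched. Put $\zeta_i=2v$ on exactly $N$ of them, and $\zeta_i=0$ elsewhere. These data are admissible. On the resulting field the algorithm receives the same answers, so it fails. Thus at least $\kappa^{-C}\delta^{-1/r}$ measurements are needed.

*Randomized algorithms.* Put
$$M=\lfloor(\varepsilon^2/\delta)^{2/(2r+1)}\rfloor,\qquad\vartheta=160\sqrt{n/M}<1.$$
Given $v$, let all coordinates of the vectors $\vartheta\zeta_i$ be independent signs, with $E\zeta_i=v$. Then $|\zeta_i|=\sqrt M/160$, so the first condition in (6) holds. Kolmogorov's maximal inequality gives
$$\Pr\Big(\max_{l\le M}\Big|\sum_{i<l}(\zeta_i-v)\Big|>\frac M{16}\Big)\le\frac{256n}{M\vartheta^2}=\frac1{100}.$$
The data are therefore admissible with probability at least $0.99$. A correct algorithm must have $\Pr(\mathcal E)\ge0.66$.

Compare the run on $f^0_\zeta$ with a run in which the signs are unbiased, and hence independent of $v$. Given $v$, each newly inspected cell contributes at most $\vartheta^2|v|^2=\vartheta^2$ to the Kullback–Leibler divergence. By (E2) and the chain rule, the total is at most $N\vartheta^2$.

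If $N\vartheta^2\le1/50$, then Pinsker's inequality and (18) give $\Pr(\mathcal E)\le0.11$, a contradiction. Thus at least $\kappa^{-C}\delta^{-2/(2r+1)}$ measurements are needed.

*Noisy measurements.* Take $M=1$ and $\zeta_0=v$, which are admissible. Use Gaussian errors with covariance $\sigma^2(1+|\theta|^2)\mathrm{Id}/d$. These satisfy (N).

Now $G$ and its first derivatives are $O(\delta)$. By (8) and (9), after rescaling,
$$|f^0_\zeta(\theta)-f^0_0(\theta)|\le C\varepsilon^{-1}(a+a^2/\nu)\,\delta\sqrt{1+|\theta|^2}\le\delta\sqrt{1+|\theta|^2}.$$
The divergence between the runs on these two fields is at most $Nd\delta^2/(2\sigma^2)$. As before, it must exceed $1/50$. Hence $N>\sigma^2/(25d\delta^2)$.

Substituting (3) gives the three lower bounds. ∎

### 4.4 Proof of Theorem 2: Upper Bounds

Here constants may also depend on $\sigma$ and $C_0$. Put $T=\kappa\ln\mu+1$ and $\|X\|_2=(E|X|^2)^{1/2}$. The algorithms start at 0 and follow (2) over consecutive time blocks of length $T$.

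The next lemma compares an approximate path with the exact trajectory through its *midpoint*. This halves the exponent in the usual error estimate.

**Lemma 2.** Suppose that on each block the computed path satisfies
$$y(t)=y(0)+\int_0^tf(y(u))\,du+e(t),\qquad\sup_t\|e(t)\|_2\le\eta(1+R),$$
where $R=\sup_t\|y(t)-\theta^*\|_2<\infty$ and $2\eta e^{T/2}\le\kappa^{-2}$. Then, after $\lceil\kappa\ln\kappa\rceil$ blocks, the $L^2$ distance to $\theta^*$ is $O(1/\kappa)$.

*Proof.* Fix $t\le T$, and let $z$ solve (2) with $z(t/2)=y(t/2)$. Minkowski's and Gronwall's inequalities, applied in both time directions, give
$$\|y(u)-z(u)\|_2\le2\eta(1+R)e^{T/2}\le\kappa^{-2}(1+R)\qquad(0\le u\le t).$$
Applying (F2) to $z$ yields
$$\|y(t)-\theta^*\|_2\le\mu e^{-t/\kappa}R_0+2\mu\kappa^{-2}(1+R),$$
where $R_0=\|y(0)-\theta^*\|_2$.

If $R_0\le1$, taking the supremum over $t$ gives $R\le2\mu$ for large $\kappa$. The error at the end of the block is then at most $e^{-1/\kappa}R_0+C\kappa^{-2}\le1$. Iterating proves the lemma. ∎

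It therefore suffices to achieve $\eta\le\kappa^{-C}\mu^{-\kappa/2}$. Each scheme below has a step $\alpha\le1$ dividing $T$, and uses $O(1)$ measurements per step. Its total cost is at most $\kappa^C/\alpha$.

*The recursion (1).* Put $y(t)=\theta_i$ for $i\alpha\le t<(i+1)\alpha$. Then
$$e(t)=\alpha\sum_{l\le i}\xi_l-(t-i\alpha)f(\theta_i).$$
The errors $\xi_l$ are orthogonal in $L^2$, and $\|\xi_l\|_2\le\sigma(2+R)$. So we may take $\eta=\alpha+2\sigma\sqrt{\alpha T}$. A step of order $\kappa^{-C}\mu^{-\kappa}$ suffices.

*Exact measurements, deterministic.* Consider a step from $\theta_i$. Put $D=|\theta_i-\theta^*|$ and $K=\kappa^{C_0}$, and let $z$ be the exact solution from $\theta_i$. Repeated differentiation of (2), using (F1) and (F3), gives $|z^{(j)}|\le CK^{j-1}D$ on $[0,\alpha]$ for $1\le j\le r+1$.

Let $\Pi$ denote polynomial interpolation at the $r$ nodes $0,\alpha/r,\dots,(r-1)\alpha/r$. Define
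$$y_0\equiv\theta_i,\qquad y_{l+1}(t)=\theta_i+\int_0^t\Pi(f\circ y_l).$$
The interpolation error bound gives
$$\sup|\dot y_{l+1}-\dot z|\le C\sup|y_l-z|+C(K\alpha)^rD.$$
Since $\sup|y_0-z|\le C\alpha D$, induction shows that $\sup|\dot y_l-\dot z|\le C(\alpha^l+(K\alpha)^r)D$. Thus $y=y_r$ satisfies
$$\sup|\dot y-f(y)|\le C(K\alpha)^rD.\tag{19}$$

Set $\theta_{i+1}=y(\alpha)$. Then we may take $\eta=CT(K\alpha)^r$, and a step of order $\kappa^{-C}\mu^{-\kappa/(2r)}$ suffices.

*Exact measurements, randomized.* Use the same $y$, draw $u$ uniformly from $[0,\alpha]$, and set
$$\theta_{i+1}=y(\alpha)+\alpha\big(f(y(u))-\dot y(u)\big).$$
At the grid times, $e$ is now a martingale. By (19), its increments and its changes within a step are at most $C\alpha(K\alpha)^rD$. So we may take $\eta=C\sqrt{\alpha T}(K\alpha)^r$, and a step of order $\kappa^{-C}\mu^{-\kappa/(2r+1)}$ suffices.

In each case, Lemma 2 and Chebyshev's inequality show that the algorithm locates $\theta^*$. ∎

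### 4.5 Proof of Theorem 3

Fix $\theta\ne\theta^*$. Put $D=|\theta-\theta^*|$, $T=\kappa\ln(4\mu)$, and $R=D/(4KT)\le D/4$.

The matrix $H=Df(\theta)$ is symmetric. Let $P_-$ and $P_+$ be the orthogonal projections onto its nonpositive and positive spectral subspaces. For a continuous function $w$ on $[0,T]$, define
$$(\mathcal Gw)(t)=\int_0^te^{H(t-u)}P_-w(u)\,du-\int_t^Te^{H(t-u)}P_+w(u)\,du.$$
Then $y=\mathcal Gw$ solves $\dot y=Hy+w$, and $\sup|y|\le T\sup|w|$.

By (F3), the remainder $\mathcal R(y)=f(\theta+y)-f(\theta)-Hy$ has Lipschitz constant at most $2KR/D=1/(2T)$ on the ball $|y|\le R$.

Suppose $|f(\theta)|\le cD=R/(2T)$. Then $y\mapsto\mathcal G(f(\theta)+\mathcal R(y))$ is a contraction on the continuous functions bounded by $R$. Its fixed point gives a solution of (2) that stays within $D/4$ of $\theta$ throughout $[0,T]$. The final distance of this solution to $\theta^*$ is at least $3D/4$, whereas (F2) bounds it by $5D/16$. This contradiction proves $|f(\theta)|\ge cD$.

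Normalize $J(\theta^*)=0$. Since $J$ decreases along trajectories, $J\ge0$. Since $\nabla J$ is 1-Lipschitz,
$$\tfrac12c^2D^2\le\tfrac12|f|^2\le J\le\tfrac12D^2.$$
Using (N) and the bound on $\alpha$, with the right sides evaluated at $\theta_t$, we obtain
$$E[J(\theta_{t+1})\mid\text{past}]\le J-\alpha|f|^2+\tfrac12\alpha^2\big(|f|^2+\sigma^2(3+2D^2)\big)\le(1-\alpha c^2)J+\tfrac32\alpha^2\sigma^2.$$
Iterate this inequality from $J(0)\le1/2$, and use $D^2\le2J/c^2$. ∎

## 5. Future Work

**A known invariant ball.** The hard fields do not point inward on large spheres. If an inward-pointing ball is known, finding an approximate zero is a Brouwer problem, and NP-hardness is not expected. The exact computational complexity under this additional hypothesis is not settled here.

**Additive noise.** The third lower bound in Theorem 2 uses the growth of the variance permitted by (N). We have not determined the exact exponent when the variance is uniformly bounded.

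**Reinforcement learning.** Theorems 1 and 3 show that tractability depends on structure beyond exponential stability. It would be useful to know whether the mean fields of actor–critic algorithms can simulate the construction of Section 3.
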